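# A Finite-Sample Wilks Theorem and Chi-Square Generalization Bounds for Multi-class Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-class PAC-Bayes bound of Benabbou and Lang maximizes the risk over a Kullback-Leibler ball around the observed cost frequencies. This is an empirical likelihood program, whose asymptotically correct radius is given by a chi-square quantile. We prove that this radius is valid at every sample size after a fixed correction. Take independent examples, $d$ bounded moment constraints and any $\delta\le 1/2$. The empirical log-likelihood ratio, penalized by $Cd$ least favourable pseudo-examples, exceeds half the upper $\delta$-quantile of $\chi^2_d$ with probability at most $\delta$. The constant $C$ is absolute but is not computed. Neither the radius nor the order $d$ of the correction can be reduced. For a finite set of classifiers, this validates all resulting risk bounds below $1/2$, for all posteriors at once. For one classifier we give an explicit version: raising the smallest observed cost to $1$ makes the one-sided Gaussian radius valid.

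## 1 Introduction

PAC-Bayes bounds (McAllester, 1999; Seeger, 2002) certify the risk of a classifier by inverting a Kullback-Leibler divergence. Benabbou and Lang (2017) gave such a bound for several classes, unequal error costs and a reject option, and they compute it by a convex program. Its tightness depends on one number, the radius of the divergence constraint. Their program is an instance of empirical likelihood, for which Owen (1988; 1990) proved the chi-square limit of Wilks (1938). In finite samples the chi-square radius can fail badly (Tsao, 2004). Adding a pseudo-observation is a known remedy, with asymptotic guarantees (Chen et al., 2008). Non-asymptotic Wilks theorems for parametric models carry error terms that depend on the distribution (Spokoiny, 2012; Anastasiou and Reinert, 2020).

The distribution-free radii known to us are larger than the chi-square one. Universal portfolios (Cover and Ordentlich, 1996) give $\ln(1/\delta)+O(d\ln n)$ for $d$ constraints; see Jang et al. (2023) for their use in PAC-Bayes bounds. For multinomial frequencies, Agrawal (2020) bounds the moment generating function by that of a chi-square variable with twice the degrees of freedom. For a one-sided bound on one mean, the radius $\ln(1/\delta)$ is valid (Gaffke, 2005; Vlassis and Thomas, 2026; Ming et al., 2026). The exception is the binomial case, where the Gaussian radius is valid after moving the count by one (Alfers and Dinges, 1984; Zubkov and Serov, 2013).

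In this paper we show that the binomial phenomenon holds for all bounded distributions and in every dimension. For $\delta\le1/2$ we prove that: (*i*) the chi-square radius is valid after a correction by $O(d)$ pseudo-examples, a number that does not depend on $n$, on $\delta$ or on the distribution; (*ii*) the radius and the order of the correction are optimal; (*iii*) for the risk of one classifier, changing a single example suffices.

We consider a sample $S=(z_1,\dots,z_n)$ of i.i.d. examples $z=(x,y)$, with $y$ in a finite set $\mathcal Y$. A classifier $h$ takes values in a finite set $\mathcal C\supseteq\mathcal Y$, which may contain reject options. The loss $Q(h(x),y)$ takes the values $0=q_1<\dots<q_s=1$. Let $R(h)$ be its mean and $\kappa(h)$ the vector of observed frequencies of these costs. For a posterior $\rho$, let $R(\rho)$ and $\kappa(\rho)$ be their averages over $h\sim\rho$. With $kl(\kappa\|p)=\sum_i\kappa_i\ln(\kappa_i/p_i)$, the program is

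$$r(\kappa,\varepsilon)=\max\Big\{q^Tp:\ kl(\kappa\|p)\le\varepsilon,\ p\ge0,\ \textstyle\sum_ip_i=1\Big\}.\tag{1}$$

For a prior $\pi$, Benabbou and Lang use the radius $n\varepsilon=KL(\rho\|\pi)+\ln\frac1\delta+\ln\binom{n+s-1}{s-1}$.

Our main result concerns the dual of such programs. Let $V$ be a vector space of bounded measurable functions of $z$, all of mean zero, with $\dim V\le d$ and $d\ge 1$. Write $|v|=\sup_z|v(z)|$. For $t>0$ define

$$W_t(S)=\max_{v\in V,\ |v|<1}\Big\{\sum_{z\in S}\ln(1+v(z))+t\ln(1-|v|)\Big\}.\tag{2}$$

Without the last term and the restriction $|v|<1$, this is Owen's log-likelihood ratio. The last term represents $t$ pseudo-examples at which $v$ takes the value $-|v|$. Define $w_d(\delta)$ by $\Pr(\chi^2_d>2w_d(\delta))=\delta$.

In Section 2 we prove that $\Pr(W_{Cd}(S)>w_d(\delta))\le\delta$. The absolute constant $C$ produced by the proof is large. In Section 3 we return to program (1) and prove the explicit bound (*iii*).

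## 2 Chi-Square Generalization Bound for Multi-class Learning

We construct a nonnegative function of the sample that has mean $\delta$ and is at least $1$ when the bound fails. Its mean is known because it is built from leave-one-out terms. Such certificates are used for one mean by Zhu and Duchi (2026) and in [12]. We combine them with Stein's equation for the gamma law (Luk, 1994) and a leverage argument of the kind used in regression (Forster and Warmuth, 2002).

The letters $c,C$ denote positive absolute constants that may change from line to line. "Large" means larger than an absolute constant. Lemmas 1 to 5 are deterministic.

The objective in (2) is concave and tends to $-\infty$ as $|v|\to1$. Let $v_t(S)$ be its maximizer of least Euclidean norm in a fixed basis, and let $S_i$ be the sample without $z_i$. For a fixed $t$ we write

$$W=W_t(S),\quad v=v_t(S),\quad \nu=|v|,\quad b=-\ln(1-\nu),\quad \Gamma=\frac{\nu}{1-\nu},$$

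$$a_i=v(z_i),\quad \sigma_i=\ln(1+a_i),\quad u_i=v_t(S_i)(z_i),\quad \nu_i=|v_t(S_i)|,\quad \Delta_i=W-W_t(S_i).$$

Thus $\sigma_i\le\ln2$ and $|\sigma_i|\le b\le\Gamma$. A star marks the same quantities for a penalty $t^*\ge t$. Substituting one maximizer in the other objective gives

$$\ln(1+u_i)\le\Delta_i\le\sigma_i,\qquad (t^*-t)b^*\le W-W^*\le(t^*-t)b.\tag{3}$$

Since $|\ln(1+\bar v(z))|\le-\ln(1-|\bar v|)$ whenever $|\bar v|<1$, we also have

$$W_{t+1}(S_i)\le W_t(S),\qquad W_{t+1}(S)\le W_t(S_i).\tag{4}$$

Let $\psi(\sigma)=e^{-\sigma}-1+\sigma$. Then $\psi(-b)\le\min(\Gamma,\Gamma^2/2)$, and for $\sigma\le\ln2$,

$$\sigma^2\le C\psi(\sigma),\qquad (1-e^{-\sigma})\int_0^\sigma e^{-49|x|}dx\ \ge\ 2\psi(\sigma)\max(c,\,1-C|\sigma|).\tag{5}$$

For the second inequality, divide the left side by $2\psi(\sigma)$. The ratio is positive and continuous, equals $1+O(|\sigma|)$ near $0$, and tends to $1/98$ at $-\infty$.

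**Lemma 1:** *For every sample and all $t^*\ge t>0$:*

*(a) $\sum_i(1-e^{-\sigma_i})=t\Gamma$ and $W=\sum_i\psi(\sigma_i)+t\psi(-b)$.*

*(b) $\big|\sum_i\bar v(z_i)e^{-\sigma_i}\big|\le t|\bar v|/(1-\nu)$ for all $\bar v\in V$.*

*(c) $0\le b-b^*\le(t^*-t)/t$ and $\sum_i(\sigma_i-\sigma_i^*)^2\le(t^*-t)^2/t$.*

***Proof:*** Move from $v$ towards any $\bar v$ with $|\bar v|<1$. By convexity of the norm and optimality of $v$,

$$\sum_j\Big(\frac{1+\bar v(z_j)}{1+v(z_j)}-1\Big)+t\Big(\frac{1-|\bar v|}{1-\nu}-1\Big)\le0.\tag{6}$$

Taking $\bar v=(1\pm\theta)v$ with $\theta$ small gives the first identity in (a). The second follows because $\psi(-b)=\Gamma-b$. Applying (6) to $v\pm\theta\bar v$ gives (b).

For (c), let $t^*>t$, $T_j=e^{\sigma_j^*-\sigma_j}$ and $T_0=e^{b-b^*}$. Write (6) for each of the two maximizers against the other, and add:

$$\sum_{j=1}^n\frac{(T_j-1)^2}{T_j}+t\frac{(T_0-1)^2}{T_0}\le(t^*-t)\frac{T_0-1}{T_0}.$$

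Hence $0\le T_0-1\le(t^*-t)/t$. We conclude with $(T-1)^2/T\ge(\ln T)^2$. ∎

The dimension enters through the effect of deleting one example. Define

$$e_i=1-\frac{1+u_i}{1+a_i},\qquad \eta_i=\frac{\nu+\nu_i}{1-\nu},\qquad N=\sum_ie_i\eta_i.$$

**Lemma 2:** *Let $A\ge0$ and $t\ge2+4A$. Then $0\le e_i<1$, $\ 1-\nu_i\ge(1-\nu)/2$, $\ \sum_ie_i\le4d$, and*

$$\sum_ie_i+AN\le d+(8+16A)\,d\,\Gamma.$$

***Proof:*** Fix $i$. Put $T_j=(1+v_t(S_i)(z_j))/(1+a_j)$ and $T_0=(1-\nu_i)/(1-\nu)$, so that $T_i=1-e_i$. Add (6) for $S$ and for $S_i$, each against the other maximizer:

$$\sum_{1\le j\le n,\ j\ne i}\frac{(T_j-1)^2}{T_j}+t\frac{(T_0-1)^2}{T_0}\le e_i<1.\tag{7}$$

It follows that $e_i\ge0$, $T_j\le3$ and $T_0\ge1/2$.

The vectors $(\bar v(z_j)/(1+a_j))_{j\le n}$, for $\bar v\in V$, form a subspace of $\mathbb R^n$ of dimension at most $d$. Let $\ell_1,\dots,\ell_n$ be the diagonal entries of the orthogonal projection on it, so that $\sum_i\ell_i\le d$. The subspace contains $(T_j-1)_{1\le j\le n}$. By the Cauchy-Schwarz inequality,

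$$e_i^2\le\ell_i\sum_{j=1}^n(T_j-1)^2.\tag{8}$$

By (7) the sum is at most $3e_i+e_i^2$. Hence $e_i\le4\ell_i$.

We now bound the same sum more carefully. We have $|T_j-1|\le\eta_i$ for $1\le j\le n$, and in particular $e_i\le\eta_i$. Also $1-T_0=\eta_i-2\Gamma$, so

$$(T_0-1)^2/T_0\ \ge\ (\eta_i-2\Gamma)_+^2\ \ge\ e_i(\eta_i-4\Gamma)_+ .$$

Therefore (7) gives

$$\sum_{j=1}^n(T_j-1)^2\le e_i\big(1+2\eta_i-t(\eta_i-4\Gamma)_+\big)\le e_i\big(1-4A\eta_i+(8+16A)\Gamma\big).$$

If $e_i>0$, insert this in (8), divide by $e_i$ and add $Ae_i\eta_i\le4A\ell_i\eta_i$. We obtain $e_i+Ae_i\eta_i\le\ell_i(1+(8+16A)\Gamma)$, which also holds if $e_i=0$. Sum over $i$. ∎

Call $f:\mathbb R\to(0,\infty)$ *tame* if it is continuous, piecewise $C^1$, and $-48\le f'/f\le1$. Write $f^\circ=f-f'$, so that $0\le f^\circ\le49f$.

**Lemma 3:** *If $t/d$ is large, every tame $f$ satisfies*

$$\sum_iu_if(W-\Delta_i)\ \ge\ \sum_i(1-e^{-\sigma_i})\int_0^{\sigma_i}e^xf^\circ(W-x)\,dx+\Big(\frac{t\Gamma}2+N-d\Big)f(W).$$

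*Each term of the sum on the right is nonnegative.*

***Proof:*** For $x\le\ln2$, tameness gives $e^xf(W-x)\le(1+Cx_+)f(W)$ and $|f'(W-x)|\le Ce^{-x}f(W)$. The first inequality yields

$$(a_i-u_i)f(W-\sigma_i)=e_i\,e^{\sigma_i}f(W-\sigma_i)\le e_i(1+C\eta_i)f(W).$$

The second, with (3) and $|u_i|/(1+u_i)\le2\eta_i$, yields

$$|u_i|\,|f(W-\sigma_i)-f(W-\Delta_i)|\le C|u_i|(e^{-\Delta_i}-e^{-\sigma_i})f(W)\le C\frac{|u_i|e_i}{1+u_i}f(W)\le Ce_i\eta_if(W).$$

Hence

$$\sum_iu_if(W-\Delta_i)\ge\sum_ia_if(W-\sigma_i)-\Big(\sum_ie_i+CN\Big)f(W).$$

By Lemma 2 with $A=C+1$, the last bracket is at most $d+t\Gamma/2-N$ when $t/d$ is large. Finally,

$$a_if(W-\sigma_i)=(1-e^{-\sigma_i})\Big(f(W)+\int_0^{\sigma_i}e^xf^\circ(W-x)dx\Big),$$

and Lemma 1(a) completes the proof. ∎

Now fix $0<\delta\le1/2$ and $w=w_d(\delta)$. Chernoff's bound gives $\Pr(\chi^2_d\le d/16)\le(e^{15/16}/16)^{d/2}<1/2$, so $w\ge d/32$. Define

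$$f(x)=\frac\delta2\int_0^1\theta^{d/2-1}e^{x(1-\theta)}d\theta\quad(x\le w),\qquad f(x)=\frac{1-\delta}2\int_1^\infty\theta^{d/2-1}e^{x(1-\theta)}d\theta\quad(x>w).$$

The two expressions agree at $w$, by the definition of $w$. At that point we use left derivatives. Passing from $f$ to $f^\circ$ multiplies the integrands by $\theta$, and integration by parts gives Stein's equation

$$2xf^\circ(x)-d\,f(x)=\mathbf 1\{x>w\}-\delta.\tag{9}$$

The logarithmic derivatives of $f$ and $f^\circ$ are weighted means of $1-\theta$. To the left of $w$ they lie in $(0,1)$. To the right they lie in $[-48,0)$. Indeed, the law of $\theta-1$ there has a decreasing likelihood ratio with respect to the gamma law of shape $d/2+1$ and rate $x$, whose mean is at most $48$. Thus $f$ is tame and maximal at $w$, and $f^\circ$ jumps upwards at $w$. By (9),

$$\tfrac12\le 2xf^\circ(x)\le1+d\,f(x)\quad\text{and}\quad f(x)\ge c/x\qquad(x>w).\tag{10}$$

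Let $m\ge3$ be a parameter. In Lemmas 4 and 5 we assume that $t\ge m^2d$ and that $t/d$ is large. **No constant in these lemmas depends on $m$.** A prime on a sample quantity refers to the penalty $t+2$, and a double prime to $t+m$.

For $t\le t^*\le t+m$, Lemma 1 and (5) give $\sum_i(\sigma_i^*)^2\le CW$, $\ \sum_i(\sigma_i^*-\sigma_i'')^2\le1$ and $b''\ge b-t^{-1/2}$. Consequently

$$\sum_i|\sigma_i^*|^3\le4\sum_i|\sigma_i''|^3+4\sum_i|\sigma_i^*-\sigma_i''|^3\le C(b''W+\Gamma).\tag{11}$$

**Lemma 4:** *Let $\varphi=\delta+\sum_iu_if(W_t(S_i))$. Then $\varphi\ge0$. There are absolute constants $c_1,C_1>0$ such that, if $W_{t+1}(S)>w$,*

$$\varphi\ge\max(c_1,\,1-C_1b'')+c_1\frac{t\Gamma+N}{W}.$$

***Proof:*** In this proof $f$ and $f^\circ$ without an argument are evaluated at $W$.

*Nonnegativity.* If $\Gamma\ge2d/t$, Lemma 3 gives $\varphi\ge\delta$. If $W=0$, it gives $\varphi\ge\delta-d\,f(0)=0$. In the remaining case put $D=(d\,f-\delta)_+$. By (9), $D\le2Wf^\circ$. We claim that for all $x$,

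$$2Wf^\circ(W-x)\ge e^{-48|x|}D.$$

Unless $W-x\le w<W$, this follows from $f^\circ(W-x)\ge e^{-48|x|}f^\circ(W)$. If $W-x\le w<W$, then $f^\circ(W-x)\ge e^{-x}f^\circ(w)$, and $2Wf^\circ(w)\ge 2wf^\circ(w)=d\,f(w)-\delta\ge D$. This proves the claim.

By (5) and Lemma 1(a), the sum on the right in Lemma 3 is therefore at least

$$\frac DW(1-C\Gamma)\sum_i\psi(\sigma_i)\ \ge\ D-C\Gamma D-\frac DW\,\frac{t\Gamma^2}2\ \ge\ D-(Cd\Gamma+49t\Gamma^2)f.$$

Hence $\varphi\ge(t/2-Cd-49t\Gamma)\Gamma f$. This is nonnegative because $t\Gamma<2d$ and $t/d$ is large.

*The lower bound.* If $W_{t+1}(S)>w$, then $W$ and all $W_t(S_i)$ exceed $w$, by (4). We may therefore replace $f$ to the left of $w$ by the exponential function that matches its value and right derivative at $w$. The new function is tame, and its $\ln f^\circ$ is $48$-Lipschitz on $\mathbb R$. Lemma 3 and (5) give

$$\varphi\ge\delta+2f^\circ\sum_i\psi(\sigma_i)\max(c,1-C|\sigma_i|)+(t\Gamma/2+N-d)f.\tag{12}$$

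Suppose first that $\Gamma\le1$. By Lemma 1(a) and (9),

$$2f^\circ\sum_i\psi(\sigma_i)\ge1-\delta+d\,f-49t\Gamma^2f.$$

Here $\psi(\sigma_i)\le C\sigma_i^2$, so (10), (11) and $b''\le\Gamma$ give

$$f^\circ\sum_i\psi(\sigma_i)|\sigma_i|\le Cf^\circ\cdot(b''W+\Gamma)\le Cb''+Cd\Gamma f.$$

Thus $\varphi\ge1-Cb''+(t\Gamma/2-49t\Gamma^2-Cd\Gamma+N)f$. Choose an absolute $\Gamma_0\in(0,1]$ with $C\Gamma_0\le1/2$ and $49\Gamma_0\le1/8$. For $\Gamma\le\Gamma_0$ and $t/d$ large, we get $1-Cb''\ge1/2$ and

$$\varphi\ge1-Cb''+(t\Gamma/4+N)f.$$

Suppose now that $\Gamma>\Gamma_0$. For $t/d$ large we have $d\le t\Gamma/8$ and $b''\ge\Gamma_0/4$. Since $t\Gamma f\ge t\psi(-b)f^\circ/49$, inequality (12) and Lemma 1(a) give

$$\varphi\ge cWf^\circ+(t\Gamma/4+N)f\ge c/4+(t\Gamma/4+N)f.$$

In this case $1-C_1b''\le0$ as soon as $C_1\ge4/\Gamma_0$. In both cases we finish with $f\ge c/W$. ∎

The function $\varphi$ may fall short of $1$ by $C_1b''$. We make up this deficit with a second term of mean zero. Its main cost falls on samples near the threshold, where we only need nonnegativity. Define

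$$M(S)=(W_{t+2}(S)-w)_+-(W_{t+m}(S)-w)_+,\qquad g(x)=\frac1{\max(x,w)},$$

$$\xi=\sum_iu_i\,g(W_t(S_i))\,M(S_i).$$

**Lemma 5:** *There are absolute constants $c_2,C_2>0$ such that:*

*(a) If $W_{t+1}(S)\le w$, then $\xi=0$.*

*(b) If $W_{t+1}(S)>w$, then $\xi\ge-C_2-C_2(t\Gamma+N)/W$.*

*(c) If $W_{t+m+1}(S)>w$, then $\xi\ge(c_2(m-2)-C_2)\,b''-C_2(t\Gamma+N)/W$.*

***Proof:*** In case (a) every $M(S_i)$ vanishes, by (4). Assume $W_{t+1}(S)>w$. Put $g_i=g(W-\Delta_i)$ and

$$J=\sum_iu_ig_i\,(M(S)-M(S_i)),\qquad\text{so that}\quad \xi=M(S)\sum_iu_ig_i-J.$$

The function $g$ is nonincreasing and $\ln g$ is $32$-Lipschitz. Since $\Delta_i\le\ln2$, we have $g_i\le C/W$ and $|Wg_i-1|\le C|\Delta_i|$. Moreover $g$ is tame and $g^\circ\ge g$. Lemma 3, (5) and Lemma 1(a) give

$$\sum_iu_ig_i\ge\frac1W\Big(c\sum_i\psi(\sigma_i)+\frac{t\Gamma}2-d\Big)\ge c_2-\frac dW.$$

By (3), $0\le M(S)\le m\Gamma$. As $md\le t$,

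$$\xi\ge c_2M(S)-t\Gamma/W-J.\tag{13}$$

To bound $J$, let $t^*\in\{t,t+2,t+m\}$ and $\omega_i^*=\sigma_i^*-\Delta_i^*$. By (3), $0\le\omega_i^*\le\ln\frac{1+a_i^*}{1+u_i^*}$. Lemma 1(c), applied to $S$ and to $S_i$, gives $|a_i^*|\le\nu$ and $|u_i^*|\le\nu_i$. With Lemma 2 we obtain

$$\omega_i^*\le\nu+\frac{\nu_i}{1-\nu_i}\le2\eta_i,\qquad \omega_i^*\le e_i^*\,\frac{1+a_i^*}{1+u_i^*}\le\frac{4e_i^*}{1-\nu}.$$

Since $|u_i-a_i|\le2e_i$, it follows that

$$\sum_i|a_i|\omega_i^*\le16d\Gamma,\qquad \sum_i|u_i\Delta_i^*-a_i\sigma_i^*|\le\sum_i\big(|a_i|\omega_i^*+2e_i\omega_i^*+2e_i|\sigma_i^*|\big)\le24d\Gamma+4N.\tag{14}$$

We have $|M(S)-M(S_i)|\le|\Delta_i'|+|\Delta_i''|$. Also $\sum_i|a_i\sigma_i^*|\le CW$, because $|a_i|\le2|\sigma_i|$. Hence

$$|J|\le C+C(d\Gamma+N)/W.\tag{15}$$

Together with (13), this proves (b).

In case (c), (4) shows that $M=W_{t+2}-W_{t+m}$ on $S$ and on every $S_i$. Thus $M(S)\ge(m-2)b''$ by (3), and $M(S)-M(S_i)=\Delta_i'-\Delta_i''$. It suffices to prove

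$$|J|\le Cb''+C(t\Gamma+N)/W.\tag{16}$$

If $\Gamma>1$, then $b''\ge\ln2-t^{-1/2}\ge1/2$, and (15) implies (16). If $\Gamma\le1$, all $|\sigma_i^*|$ are at most $\ln2$. We use (14), the bound $|Wg_i-1|\le C(|\sigma_i|+\omega_i)$, and the expansion

$$\sigma_i'-\sigma_i''=e^{-\sigma_i''}-e^{-\sigma_i'}+O\big((\sigma_i')^2+(\sigma_i'')^2\big).$$

They give

$$\Big|WJ-\sum_ia_i\big(e^{-\sigma_i''}-e^{-\sigma_i'}\big)\Big|\le C\sum_i\big(|\sigma_i|^3+|\sigma_i'|^3+|\sigma_i''|^3\big)+C(d\Gamma+N).$$

Apply Lemma 1(b) at the penalties $t+2$ and $t+m$, with $\bar v=v$. It shows that the sum on the left has absolute value at most $4t\Gamma$. Now (11) gives (16). ∎

Lemmas 4 and 5 together give the finite-sample Wilks theorem.

**Theorem 1:** *There is an absolute constant $C_0$ with the following property. Let $z_1,\dots,z_n$ be independent. Let $V$ be a space of bounded measurable functions, of dimension at most $d$, with $E\,v(z_i)=0$ for all $v\in V$ and all $i$. Then for every $n$, every $\tau\ge C_0d$ and every $\delta\in(0,1/2]$,*

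$$\Pr\big(W_\tau(S)>w_d(\delta)\big)\le\delta.\tag{17}$$

***Proof:*** Put $\beta=c_1/C_2$. Choose an absolute $m\ge3$ with $\beta(c_2(m-2)-C_2)\ge C_1$. Then choose $t$ to be a large enough absolute multiple of $d$ for Lemmas 4 and 5 to apply.

By Lemma 4 and Lemma 5(a,b), $\varphi+\beta\xi\ge0$ for every sample. By Lemma 4 and Lemma 5(c), $\varphi+\beta\xi\ge1$ whenever $W_{t+m+1}(S)>w$.

Given $S_i$, the function $v_t(S_i)$ is a fixed element of $V$, so $E(u_i\mid S_i)=0$. In $\varphi$ and $\xi$, the coefficient of $u_i$ is a bounded function of $S_i$. Therefore $E(\varphi+\beta\xi)=\delta$, and $\Pr(W_{t+m+1}(S)>w)\le\delta$. Since $W_\tau$ is nonincreasing in $\tau$, the theorem follows. ∎

The theorem needs no lower bound on variances, no smoothness of the distribution and no relation between $n$, $d$ and $\delta$. The next result shows that its radius and the order of its correction are both needed.

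**Theorem 2:** *Fix $\delta\in(0,1/2]$.*

*(a) Let the examples be i.i.d., with nonsingular covariance on a space $V$ of dimension $d$. For fixed $\tau>0$ and $w<w_d(\delta)$, $\ \liminf_n\Pr(W_\tau(S)>w)>\delta$.*

*(b) There is an absolute $c>0$ and, for each $d$, an i.i.d. model with $n=2d$ and $\dim V=d$, such that $\Pr(W_{cd}(S)>w_d(\delta))\to1$ as $d\to\infty$.*

***Proof:*** (a) This is Owen's argument. Take a basis $v_1,\dots,v_d$ orthonormal in $L^2$, and let $\mu_k$ be the sample mean of $v_k$. The function $\sum_k\mu_kv_k$ has norm $O_P(n^{-1/2})$. Substituting it in (2) gives $2W_\tau\ge n\sum_k\mu_k^2-o_P(1)$. The right side converges in law to $\chi^2_d$.

(b) Let $z$ be uniform on $\{\pm1,\dots,\pm d\}$, and let $V$ consist of the odd functions. Call $z_i$ *unmatched* if $-z_i$ is not in the sample. One example is unmatched with probability tending to $e^{-1}$, and two given examples with probability tending to $e^{-2}$. By Chebyshev's inequality there are $(2/e+o_P(1))d$ unmatched examples.

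For $\theta\in(0,1)$, let $v$ equal $\theta$ at these points, $-\theta$ at their opposites and $0$ elsewhere. Then

$$W_{cd}/d\ge(2/e)\ln(1+\theta)+c\ln(1-\theta)-o_P(1).$$

Since $(2/e)\ln2>0.509$, we can choose $\theta$ and then $c$ so that the constant on the right exceeds $1/2$. But $w_d(\delta)/d\to1/2$. ∎

## 3 Multi-class Bound Estimation

We now return to program (1), with i.i.d. examples. The link with (2) is a standard duality (Owen, 1988; Honda and Takemura, 2010).

**Lemma 6:** *Let $\kappa_s>0$, $0\le\mu<1$ and $\alpha_i=(\mu-q_i)/(1-\mu)$. If $\sum_i\kappa_i\ln(1+\lambda\alpha_i)\le\varepsilon$ for all $\lambda\in[0,1)$, then $\mu\le r(\kappa,\varepsilon)$.*

***Proof:*** Since $\alpha_s=-1$, the maximum over $\lambda$ is attained. If it is attained at $0$, then $q^T\kappa\ge\mu$, and we take $p=\kappa$. Otherwise put $p_i=\kappa_i/(1+\lambda\alpha_i)$ at the maximizer. Stationarity gives $\sum_ip_i\alpha_i=0$. Hence $\sum_ip_i=1$, $q^Tp=\mu$ and $kl(\kappa\|p)\le\varepsilon$. ∎

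Let $\kappa^\tau(\rho)$ be the frequency vector obtained by adding $\tau$ examples of cost $1$ to the counts $n\kappa(\rho)$.

**Theorem 3:** *Let $H$ be finite, and suppose that its loss functions span, modulo constants, a space of dimension at most $d$ (for instance $d=|H|$). For $\tau\ge C_0d$ and $\delta\in(0,1/2]$,*

$$\Pr\Big(\forall\rho:\ \min\big(R(\rho),\tfrac12\big)\le r\Big(\kappa^\tau(\rho),\frac{w_d(\delta)}{n+\tau}\Big)\Big)\ge1-\delta.$$

***Proof:*** Let $V$ be spanned by the centred loss functions, and suppose that $W_\tau(S)\le w_d(\delta)$. Fix $\rho$ with $R=R(\rho)>0$. Put $\mu=\min(R,1/2)$ and $L(z)=E_{h\sim\rho}Q(h(x),y)$. For $\lambda\in[0,1)$ the function

$$v=\frac{\lambda\mu}{R(1-\mu)}(R-L)$$

belongs to $V$, and it satisfies $|v|\le\lambda$ and $v\ge\lambda(\mu-L)/(1-\mu)$. By Jensen's inequality, the objective (2) at $v$ is at least $(n+\tau)\sum_i\kappa_i^\tau(\rho)\ln(1+\lambda\alpha_i)$. Lemma 6 and Theorem 1 give the result. ∎

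Thus, with probability $1-\delta$, every value of the program below $1/2$ is a valid risk bound, whatever the posterior.

For a single classifier we can remove both the constant $C_0$ and the restriction to $1/2$. For a finite list $\alpha$ of numbers in $[-1,\infty)$, define

$$P_\alpha(\lambda)=\prod_j(1+\lambda\alpha_j),\qquad A_+(\alpha)=\int_0^1P_\alpha,\qquad A_-(\alpha)=\int_{-1/\max\alpha}^0P_\alpha,$$

the last one when $\max\alpha>0$. Call $\alpha$ *good* if it has a positive entry and $(1-\delta)A_-(\alpha)\le\delta A_+(\alpha)$. Call it *rejected* if it is good after a largest entry is deleted.

Lemma 7 is a leave-one-out test of the type studied by Zhu and Duchi (2026) and in [12], and we claim no novelty for it. The step that leads to the Gaussian radius is Lemma 8.

**Lemma 7:** *A list $X$ of independent, bounded, mean-zero variables $X_i\ge-1$ is rejected with probability at most $\delta$.*

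***Proof:*** Increasing an entry does not decrease $A_+$ and does not increase $A_-$. So being good and being rejected are both preserved by increasing an entry. Neither property is affected by inserting or deleting a zero.

Let $I$ and $I_i$ indicate that $X$ and $X_{-i}$ are rejected, where $X_{-i}$ omits $X_i$. The remarks above show that $X_i(I-I_i)\ge0$, and that $X_{-i}$ is good whenever $I=1$ or $I_i=1$. Put $A_i^+=A_+(X_{-i})$. Put $A_i^-=A_-(X_{-i})$ if $X_{-i}$ is good, and $A_i^-=0$ otherwise. These are bounded functions of $X_{-i}$.

Since $\sum_iX_iP_{X_{-i}}=P_X'$, we have $\sum_iX_iA_i^+=P_X(1)-1\ge-1$. If $I=1$, we also have

$$\sum_iX_iA_i^-\ge\int_{-1/\max X}^0P_X'=1.$$

Indeed, only the deletion of the largest entry can lengthen the interval of integration, and this adds a nonnegative amount.

Finally, $E(X_iA_i^-I_i)=E(X_iA_i^+(1-I_i))=0$. Hence

$$(1-\delta)\,EI\le(1-\delta)\,E\sum_iX_iA_i^-(I-I_i)\le\delta\,E\sum_iX_iA_i^+(I-I_i)=-\delta\,E\Big[(1-I)\sum_iX_iA_i^+\Big]\le\delta\,(1-EI).$$

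This gives $EI\le\delta$. ∎

Let $\Phi$ be the standard normal distribution function and $\zeta_\delta=\Phi^{-1}(1-\delta)$.

**Lemma 8:** *Let $\delta\le1/2$ and $G(\lambda)=(1-\lambda)P_\alpha(\lambda)$. If $\max_{0\le\lambda<1}\ln G(\lambda)>\zeta_\delta^2/2$, then $\alpha$ is good.*

***Proof:*** The maximizer $\hat\lambda$ is positive, and $\max\alpha>0$. On $(-1/\max\alpha,1)$ the function $G$ is strictly log-concave, and it vanishes at both ends. Substitute $\lambda=1-e^{-u}$, so that $P_\alpha\,d\lambda=G\,du$. Let $\Psi(u)=\ln G(\hat\lambda)-\ln G(\lambda)$, with minimizer $\hat u>0$.

Put $\alpha_0=-1$ and $\theta_j=-\alpha_j(1-\lambda)/(1+\lambda\alpha_j)$ for $j\ge0$. Then $\theta_j\le1$ and $d\theta_j/du=\theta_j^2-\theta_j$. Consequently

$$\Psi'=\sum_j\theta_j,\qquad\Psi''=\sum_j(\theta_j^2-\theta_j),\qquad\Psi'''+\Psi''=2\sum_j\theta_j^2(\theta_j-1)\le0.$$

So $e^u\Psi''$ is nonincreasing, and it is positive at $\hat u$. There is therefore $\bar u\in(\hat u,\infty]$ such that $\Psi'''\le0$ before $\bar u$ and $\Psi''\le0$ after it.

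The function $\Theta=2\Psi\Psi''-(\Psi')^2$ vanishes at $\hat u$ and has derivative $2\Psi\Psi'''$. Hence $\Theta\ge0$ before $\hat u$, and $\Theta\le0$ between $\hat u$ and $\bar u$. After $\bar u$ we have $\Theta\le0$ because $\Psi''\le0$.

The signed root $\zeta(u)=\mathrm{sign}(u-\hat u)\sqrt{2\Psi(u)}$ is a smooth increasing bijection onto $\mathbb R$, and $\zeta''=\Theta/\zeta^3\le0$ away from $\hat u$. Thus $du/d\zeta$ is nondecreasing. The measure $G\,du$ is proportional to $e^{-\zeta^2/2}(du/d\zeta)\,d\zeta$, and $\zeta(0)<-\zeta_\delta$. Therefore

$$\frac{A_-(\alpha)}{A_+(\alpha)}\le\frac{\Phi(\zeta(0))}{1-\Phi(\zeta(0))}\le\frac{\delta}{1-\delta}.\qquad∎$$

Let $\kappa^+(h)$ be the vector of cost frequencies after one smallest observed cost of $h$ is replaced by $1$.

**Theorem 4:** *For every classifier $h$ fixed before the sample is drawn, every $n$ and every $\delta\in(0,1/2]$,*

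$$\Pr\Big(R(h)\le r\Big(\kappa^+(h),\frac{\zeta_\delta^2}{2n}\Big)\Big)\ge1-\delta.\tag{18}$$

***Proof:*** Let $R=R(h)$. If $R=1$, all costs equal $1$ almost surely and the bound is $1$. Otherwise put $X_i=(R-Q(h(x_i),y_i))/(1-R)$, and let $\alpha$ be $X$ without a largest entry. If the bound fails, Lemma 6 with $\mu=R$ gives

$$\max_{0\le\lambda<1}\ln\big[(1-\lambda)P_\alpha(\lambda)\big]>\zeta_\delta^2/2.$$

By Lemma 8, $X$ is rejected. By Lemma 7, this has probability at most $\delta$. ∎

For $s=2$, this is the tail inequality of Zubkov and Serov. For $\delta=0.05$ the radius $\zeta_\delta^2/2$ is about $1.35$, whereas $\ln(1/\delta)$ is about $3.00$. With $n=1000$, $s=5$ and no $KL$ term, the radius of Benabbou and Lang is about $27.5$. Theorem 4 calibrates their program; we do not claim that it is tighter than Gaffke's bound or the intervals of [12], which use other statistics.

The usual change of measure gives a PAC-Bayes form whose radius depends on neither $n$ nor $s$. Write $\kappa^+(\rho)=E_{h\sim\rho}\kappa^+(h)$.

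**Corollary 1:** *Let $H$ be countable. For a prior $\pi$ and fixed $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $\rho$ satisfies*

$$R(\rho)\le r\Big(\kappa^+(\rho),\ \frac{KL(\rho\|\pi)+\ln\frac1\delta+\frac12\ln\frac1{1-\gamma}}{\gamma n}\Big).$$

***Proof:*** Let $p_h$ minimize $n\,kl(\kappa^+(h)\|p)$ subject to $q^Tp\ge R(h)$, and let $D_h$ be the minimum. By Theorem 4, $D_h$ is stochastically smaller than $Z_+^2/2$, where $Z$ is standard normal. So $Ee^{\gamma D_h}\le(1-\gamma)^{-1/2}$.

By Markov's inequality, $E_\pi e^{\gamma D_h}\le(1-\gamma)^{-1/2}/\delta$ with probability at least $1-\delta$. For every $\rho$ we have $\gamma E_\rho D_h\le KL(\rho\|\pi)+\ln E_\pi e^{\gamma D_h}$. By joint convexity of $kl$, the vector $p=E_\rho p_h$ is then feasible for the stated program, and $q^Tp\ge R(\rho)$. ∎

The three bounds of this section are all instances of the convex program (1). Only the frequency vector and the radius change.
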